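\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bff}{\mathbf f}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Del}{\boldsymbol\Delta}
\newcommand{\hSig}{\widehat{\boldsymbol\Sigma}}
\newcommand{\hB}{\widehat{\mathbf B}}
\newcommand{\hR}{\widehat{\mathbf R}}
\newcommand{\hu}{\widehat{\mathbf u}}
\newcommand{\hxi}{\widehat{\boldsymbol\xi}}
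\newcommand{\hlam}{\widehat\lambda}
\newcommand{\hK}{\widehat K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the Convergence Rates for Thresholding Principal Orthogonal Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the POET estimator of Fan, Liao and Mincheva (2013) for a large covariance matrix with an approximate factor structure. We give a short, self-contained proof of its rates of convergence in the original setting, where the data are strongly mixing, the thresholds are computed from residuals, and the number of factors is chosen by an information criterion. A polar decomposition turns the eigenvalue equation of the sample covariance into a uniform bound for the loadings. This replaces both the expansion of the estimated factors in the original proof and the eigenvector perturbation theory in later ones. One elementary Chernoff bound supplies the concentration of the sample moments and the consistency of the estimated number of factors.
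\end{abstract}

\section{Introduction}

Large panels in economics, finance and genomics often move with a few unobserved common variables. Their covariance matrices are then far from sparse, but may become sparse once the common part is removed. The usual description is the approximate factor model (Chamberlain and Rothschild, 1983),
\begin{equation}\label{model}
\by_t=\bB\bff_t+\bu_t,\qquad t=1,\dots,T.
\end{equation}
We observe $\by_t\in\mathbb R^p$. The nonrandom $p\times K$ loading matrix $\bB$, the factors $\bff_t$ and the errors $\bu_t$ are unknown, as is the fixed integer $K$. We let $p,T\to\infty$. If the factors have identity covariance and are uncorrelated with the errors, then $\by_t$ has covariance
\[
\Sig=\bB\bB'+\Sig_u,\qquad \Sig_u=\cov(\bu_t)=(\sigma_{u,ij}).
\]
For a fixed $q\in[0,1]$, and with $0^0=0$, the sparsity of $\Sig_u$ is measured by
\[
m_p=\max_{i\le p}\sum_{j\le p}|\sigma_{u,ij}|^q .
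\]

Fan, Liao and Mincheva (2013), henceforth FLM, introduced POET, which retains the leading principal components of the sample covariance and thresholds what is left. Their main result is the pair of Theorems 3.1 and 3.2 in the arXiv version, which give rates for estimating $\Sig_u$, $\Sig$ and their inverses. The proof starts from the four-term expansion of the estimated factors in Bai (2003), passes through uniform rates for the factors, and ends with a six-term Woodbury expansion. It uses fourteen lemmas. Among them, the consistency of the estimated number of factors is quoted from Bai and Ng (2002). The concentration bounds are quoted from Fan, Liao and Mincheva (2011), and rest on the Bernstein inequality of Merlev\`ede, Peligrad and Rio (2011).

Two later papers made the mechanism more transparent, and they are the closest to this one. Fan, Liu and Wang (2018) separated the deterministic part of the analysis from the probabilistic part. They deduced the rates from entrywise bounds for the estimated covariance and its leading eigenvalues and eigenvectors, and verified these bounds for the sample covariance of independent sub-Gaussian vectors. They took $K$ as known and the leading eigenvalues as distinct. Fan, Wang and Zhong (2018) showed that an entrywise bound for the covariance is enough, by proving $\ell_\infty$ perturbation theorems for eigenspaces and eigenvectors; see also Fan, Wang, Zhong and Zhu (2021). In another direction, Bai and Ng (2020) shortened the classical theory of estimated factors under higher-level assumptions.

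We adopt from the first two papers the plan of arguing deterministically from an entrywise bound, but we never compare sample eigenvectors with population eigenvectors. There are three simplifications.
\begin{enumerate}
\item We work with the scaled eigenvectors, rotated by a polar decomposition. Their distance from $\bB$ is then read from the eigenvalue equation in a few lines (Proposition \ref{prop}). No gaps among the leading eigenvalues are needed. The eigenvalue equation itself is a standard starting point (Bai, 2003); for its $p\times p$ form see Pelger and Xiong (2022) and Barigozzi (2022).
\item A single three-term identity for the estimation error gives the rates in the elementwise norm, in the relative Frobenius norm and for the inverse. The Woodbury formula is not used.
\item One Chernoff bound with a short proof (Theorem \ref{chernoff}) takes the place of both the Bernstein inequality and the theorem of Bai and Ng.
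\end{enumerate}
The only results quoted in the proof are the inequalities of Weyl and Golden--Thompson and the two classical covariance inequalities for mixing variables. The estimator and the rates are those of FLM; the contribution here is the proof.

Section 2 states the deterministic result and defines the estimator. Section 3 lists the assumptions and the theorems, and Section 4 concludes. The appendix contains the proofs. We write $\|\bA\|$ and $\|\bA\|_F$ for the spectral and Frobenius norms, $\|\bA\|_1$ for the largest absolute column sum, $\|\bA\|_{\max}$ for the largest absolute entry, and $\|\bA\|_{2,\infty}$ for the largest Euclidean norm of a row. If $\bA$ has $p$ rows, then
\begin{gather*}
\|\bA\|\le\|\bA\|_F\le\sqrt p\,\|\bA\|_{2,\infty},\qquad
\|\bA\bC\|_{2,\infty}\le\|\bA\|_{2,\infty}\|\bC\|,\\
\|\bA\bC'\|_{\max}\le\|\bA\|_{2,\infty}\|\bC\|_{2,\infty}.
\end{gather*}
The notation $a\lesssim b$ means $a\le cb$ for a nonrandom constant $c$ that does not depend on $p$, $T$ or any index, and $a\asymp b$ means $a\lesssim b\lesssim a$. We abbreviate ``with probability approaching one'' to w.p.a.1. Finally,
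\[
n=\max(p,T),\qquad p\wedge T=\min(p,T),\qquad
\delta_T=\sqrt{\frac{\log p}{T}},\qquad \omega_T=\frac1{\sqrt p}+\delta_T .
\]

\section{Covariance Estimation via PCA}

\subsection{Principal components and factor loadings}

Let $\bS$ be a symmetric $p\times p$ matrix with eigenvalues $\hlam_1\ge\dots\ge\hlam_p$ and orthonormal eigenvectors $\hxi_1,\dots,\hxi_p$. If the rows of $\bS$ are close to those of $\bB\bB'$, then the leading part of $\bS$ has a square root whose rows are close to those of $\bB$.

\begin{prop}\label{prop}
Suppose that $\lambda_{\min}(\bB'\bB)\ge c_0p$ with $c_0>0$, that $\|\bB\|_{2,\infty}\le\beta$, and that $\|\bS-\bB\bB'\|_{2,\infty}\le\epsilon\sqrt p$ with $\epsilon\le c_0/2$. Then $\hlam_K\ge c_0p/2$, and there is a $p\times K$ matrix $\hB$ such that
\[
\hB\hB'=\sum_{j\le K}\hlam_j\hxi_j\hxi_j',\qquad
\|\hB-\bB\|_{2,\infty}\le\big(2\beta/c_0+\sqrt{2/c_0}\big)\epsilon .
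\]
\end{prop}

Proposition \ref{prop} plays the role of Theorems 2.1 and 2.2 of Fan, Wang and Zhong (2018). They measure the rows of the perturbation in $\ell_1$, which is sharper for sparse perturbations. The Euclidean norm suffices for POET, because
\begin{equation}\label{rows}
\|\bS-\bB\bB'\|_{2,\infty}\le\|\Sig_u\|+\sqrt p\,\|\bS-\Sig\|_{\max}.
\end{equation}
After division by $\sqrt p$, the two terms on the right produce the two terms of $\omega_T$.

\subsection{POET}

From now on $\bS=T^{-1}\bY\bY'$, where $\bY=(\by_1,\dots,\by_T)$. As in FLM, the variables have mean zero. For a given $k$, put $\bP_k=\sum_{j\le k}\hxi_j\hxi_j'$ and $\hu_t=(\bI-\bP_k)\by_t$. By the singular value decomposition, these are the residuals of the least squares fit of $k$ factors. Their sample covariance is the principal orthogonal complement
\[
\hR_k=(\hat r_{ij})=\frac1T\sum_{t=1}^T\hu_t\hu_t'=\sum_{j>k}\hlam_j\hxi_j\hxi_j' .
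\]
The thresholds are the adaptive ones of Cai and Liu (2011),
\begin{equation}\label{tau}
\tau_{ij}=C\hat\theta_{ij}^{1/2}\omega_T,\qquad
\hat\theta_{ij}=\frac1T\sum_{t=1}^T(\hat u_{it}\hat u_{jt}-\hat r_{ij})^2 .
\end{equation}
Let $s_{ij}=s_{ji}$ be any functions with $s_{ij}(z)=0$ for $|z|<\tau_{ij}$ and $|s_{ij}(z)-z|\le\tau_{ij}$ for all $z$. Hard and soft thresholding are examples. Let $\hSig_{u,k}$ have diagonal entries $\hat r_{ii}$ and off-diagonal entries $s_{ij}(\hat r_{ij})$. The POET estimator is
\[
\hSig_k=\sum_{j\le k}\hlam_j\hxi_j\hxi_j'+\hSig_{u,k}.
\]

\subsection{POET with an estimated $K$}

Fix an upper bound $\bar K\ge K$. The criterion of Bai and Ng (2002) selects
\[
\hK=\arg\min_{0\le k\le\bar K}\{\log V(k)+kg\},\qquad
V(k)=\frac{\|\bY-\bP_k\bY\|_F^2}{pT}=\frac1p\sum_{j>k}\hlam_j ,
\]
where
\[
g=\frac{p+T}{pT}\log\frac{pT}{p+T}\quad\text{(IC1)}\qquad\text{or}\qquad
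g=\frac{p+T}{pT}\log(p\wedge T)\quad\text{(IC2)}.
\]
For either penalty,
\begin{equation}\label{pen}
g\asymp\frac{n\log(p\wedge T)}{pT}=\frac{\log(p\wedge T)}{p\wedge T}\to0 .
\end{equation}

\section{Asymptotic Properties}

\subsection{Assumptions}

The assumptions are those of FLM. None of the constants depends on $p$ or $T$.

\begin{assum}\label{a1}
For some $c_0>0$ and all large $p$, the spectrum of $p^{-1}\bB'\bB$ lies in $[c_0,1/c_0]$.
\end{assum}

\begin{assum}\label{a2}
(i) The process $(\bff_t,\bu_t)$ is strictly stationary with mean zero, $\E\bff_t\bff_t'=\bI_K$ and $\E\bu_t\bff_t'=0$.\\
(ii) For some $c_1,c_2>0$, we have $\lambda_{\min}(\Sig_u)>c_1$, $\|\Sig_u\|_1<c_2$, and $\var(u_{it}u_{jt})>c_1$ for all $i,j$.\\
(iii) For some $r_1,r_2,a_1,a_2>0$ and all $s>0$, $i\le p$, $j\le K$,
\[
\Prob(|u_{it}|>s)\le e^{-(s/a_1)^{r_1}},\qquad \Prob(|f_{jt}|>s)\le e^{-(s/a_2)^{r_2}}.
\]
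\end{assum}

Let $\alpha(k)$ be the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over all $t$, all events $A$ determined by the process up to time $t$, and all events $B$ determined by the process from time $t+k$ on.

\begin{assum}\label{a3}
For some $c_3,r_3>0$ and all $k\ge1$, $\alpha(k)\le\exp(-c_3k^{r_3})$.
\end{assum}

\begin{assum}\label{a4}
For some $M$ and all $s,t\le T$:\\
(i) $\|\bB\|_{\max}<M$;\\
(ii) $\E(\bu_s'\bu_t-\E\bu_s'\bu_t)^4<Mp^2$;\\
(iii) $\E\|\bB'\bu_t\|^4<Mp^2$.
\end{assum}

FLM also take $\bB'\bB$ diagonal and $3r_1^{-1}+1.5r_2^{-1}+r_3^{-1}>1$. We use neither condition.

\subsection{Convergence of the idiosyncratic covariance}

Define $\gamma$ by $\gamma^{-1}=3r_1^{-1}+1.5r_2^{-1}+r_3^{-1}+1$.

\begin{thm}[FLM, Theorem 3.1]\label{t1}
Let Assumptions \ref{a1}--\ref{a4} hold, with $\log p=o(T^{\gamma/6})$ and $T=o(p^2)$. For every sufficiently large fixed $C$ in \eqref{tau},
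\[
\|\hSig_{u,\hK}-\Sig_u\|=O_p(m_p\omega_T^{1-q}).
\]
When $m_p\omega_T^{1-q}\to0$, we also have $\lambda_{\min}(\hSig_{u,\hK})\ge c_1/2$ w.p.a.1, and
\[
\|\hSig_{u,\hK}^{-1}-\Sig_u^{-1}\|=O_p(m_p\omega_T^{1-q}).
\]
\end{thm}

\subsection{Convergence of the POET estimator}

The relative error is measured in the norm $\|\bA\|_\Sigma=p^{-1/2}\|\Sig^{-1/2}\bA\Sig^{-1/2}\|_F$ of Fan, Fan and Lv (2008).

\begin{thm}[FLM, Theorem 3.2]\label{t2}
In the setting of Theorem \ref{t1},
\[
\|\hSig_{\hK}-\Sig\|_\Sigma=O_p\Big(\frac{\sqrt p\log p}{T}+m_p\omega_T^{1-q}\Big),\qquad
\|\hSig_{\hK}-\Sig\|_{\max}=O_p(\omega_T).
\]
When $m_p\omega_T^{1-q}\to0$, the matrix $\hSig_{\hK}$ is also positive definite w.p.a.1, and
\[
\|\hSig_{\hK}^{-1}-\Sig^{-1}\|=O_p(m_p\omega_T^{1-q}).
\]
\end{thm}

\begin{remark}
The proof gives slightly more than is stated.
\begin{enumerate}
\item Each rate holds w.p.a.1 with a nonrandom constant.
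\item The bound on $\|\Sig_u\|_1$ is used only through $\|\Sig_u\|\le c_2$, even when $K$ is estimated.
\item Assumption \ref{a4}(ii) and $T=o(p^2)$ serve only to exclude $\hK>K$. Both can be dropped if $K$ is known.
\end{enumerate}
\end{remark}

\section{Conclusion and Discussion}

The rates of POET follow from a bound on the rows of $\bS-\bB\bB'$, through the eigenvalue equation. The factors need not be estimated uniformly in time, because the adaptive thresholds require accurate residuals only in an averaged fourth-moment sense. Our argument therefore bypasses Theorem 3.3 of FLM, which gives such uniform rates and which we do not reprove. Since Proposition \ref{prop} holds for any symmetric $\bS$, it can also be applied to robust substitutes for the sample covariance, such as that of Fan, Wang and Zhong (2018).

\bigskip
\begin{center}{\Large\bf APPENDIX}\end{center}
\appendix

\section{A Chernoff bound for strongly mixing data}

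We first state the quoted results. Weyl's inequality says that the $j$th eigenvalues of two symmetric matrices, or the $j$th singular values of two rectangular ones, differ by at most the spectral norm of the difference. The Golden--Thompson inequality says that $\tr e^{\bA+\bC}\le\tr(e^{\bA}e^{\bC})$ for symmetric $\bA,\bC$. Both are in Bhatia (1997). Next, if $\xi$ is determined by the process up to time $t$ and $\zeta$ by the process from time $t+k$ on, then
\begin{equation}\label{cov}
|\cov(\xi,\zeta)|\le4\alpha(k)\|\xi\|_{L^\infty}\|\zeta\|_{L^\infty},\qquad
|\cov(\xi,\zeta)|\le8\alpha(k)^{1/2}\|\xi\|_{L^4}\|\zeta\|_{L^4}
\end{equation}
(Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). By the second bound and Assumption \ref{a3}, every sequence $w_t=w(\bff_t,\bu_t)$ with a finite fourth moment satisfies
\begin{equation}\label{sum}
\sum_s|\cov(w_s,w_t)|\lesssim\|w_t\|_{L^4}^2 .
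\end{equation}

Given an integer $L\ge1$, cut $\{1,\dots,T\}$ into consecutive blocks $J_1,J_2,\dots$ of length $L$, the last one possibly shorter. The next result combines Bernstein's device of alternate blocks with the trace argument of Ahlswede and Winter (2002). Stopping the sum keeps the cost of dependence small. For a Bernstein inequality under the stronger condition of geometric absolute regularity, see Banna, Merlev\`ede and Youssef (2016).

\begin{thm}\label{chernoff}
Let $\bX_l$ be a symmetric $d\times d$ matrix determined by $\{(\bff_t,\bu_t):t\in J_l\}$. Suppose that $\|\bX_l\|\le\eta$ and $\|\E e^{\bX_l}\|\le e^{v|J_l|/T}$ for all $l$, where $\eta,v\ge0$ are nonrandom. Then for $x>0$,
\[
\Prob\Big\{\lambda_{\max}\Big(\sum_l\bX_l\Big)>2x\Big\}\le2e^v\big\{de^{-x}+4Td^2e^\eta\alpha(L)\big\}.
\]
\end{thm}

\begin{proof}
On this event, the sum over the odd blocks or the sum over the even blocks has an eigenvalue above $x$. Consider one of the two families and renumber it $l=1,\dots,N$, where $N\le T$. Define the stopped sums
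\[
\bZ_0=0,\qquad \bZ_l=\bZ_{l-1}+\chi_l\bX_l,\qquad \chi_l=1\{\lambda_{\max}(\bZ_{l-1})\le x\}.
\]
If the sum over the family has an eigenvalue above $x$, so does $\bZ_N$. Put $\bG_l=\chi_le^{\bZ_{l-1}}$. By Golden--Thompson,
\[
\tr e^{\bZ_l}\le(1-\chi_l)\tr e^{\bZ_{l-1}}+\tr(\bG_le^{\bX_l}).
\]
The entries of $\bG_l$ and $e^{\bX_l}$ are bounded by $e^x$ and $e^\eta$, and are separated in time by more than $L$. Apply the first bound in \eqref{cov} to the $d^2$ products in the last trace. Since $\E\bG_l$ is positive semidefinite, we get, with $\rho=4d^2e^{x+\eta}\alpha(L)$,
\[
\E\tr(\bG_le^{\bX_l})\le\tr(\E\bG_l\,\E e^{\bX_l})+\rho\le e^{v|J_l|/T}\,\E\tr\bG_l+\rho .
\]
Hence $\E\tr e^{\bZ_l}\le e^{v|J_l|/T}\E\tr e^{\bZ_{l-1}}+\rho$, and so $\E\tr e^{\bZ_N}\le e^v(d+T\rho)$. Markov's inequality gives $\Prob\{\lambda_{\max}(\bZ_N)>x\}\le e^{v-x}(d+T\rho)$. Add the bounds for the two families.
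\end{proof}

\section{Proofs for Section 2}

\begin{proof}[Proof of Proposition \ref{prop}]
Put $\bE=\bS-\bB\bB'$. Then $\|\bE\|\le\epsilon p$, so $\hlam_K\ge c_0p/2$ by Weyl's inequality. Let
\[
\bW=(\hlam_1^{-1/2}\hxi_1,\dots,\hlam_K^{-1/2}\hxi_K)\,\mathbf O,\qquad \hB=\bS\bW ,
\]
where the orthogonal matrix $\mathbf O$ is chosen, by polar decomposition, so that $\bH=\bB'\bW$ is symmetric and positive semidefinite. Then $\hB\hB'=\sum_{j\le K}\hlam_j\hxi_j\hxi_j'$, $\bW'\bS\bW=\bI$ and $\|\bW\|^2\le2/(c_0p)$. Therefore
\[
\bH^2=\bW'\bB\bB'\bW=\bI-\bW'\bE\bW .
\]
As $|x-1|\le|x^2-1|$ for $x\ge0$, it follows that $\|\bH-\bI\|\le\|\bW'\bE\bW\|\le2\epsilon/c_0$. Finally,
\[
\hB-\bB=\bB(\bH-\bI)+\bE\bW ,
\]
and the rows of the two terms have norms at most $2\beta\epsilon/c_0$ and $\epsilon\sqrt{2/c_0}$.
\end{proof}

\section{Proofs for Section 3}

The hypotheses of Theorem \ref{t1} are in force, and $p,T$ are large. In particular $\omega_T\to0$, and each moment of $u_{it}$ and $f_{jt}$ is bounded uniformly in $i,j,p$. If $K=0$, products involving $\bB$ or $\hB$ are zero and statements about $\hlam_K$ are omitted.

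\subsection{Preliminary lemmas}

\begin{lem}\label{mom}
W.p.a.1, $|T^{-1}\sum_tz_t-\E z_1|\lesssim\delta_T$ simultaneously for all monomials $z_t$ of degree at most four in the coordinates of $(\bff_t,\bu_t)$.
\end{lem}

\begin{proof}
There are $O(p^4)$ such monomials. Let $r=\min(r_1,r_2)$, $h=(\log n)^{4.5/r}$ and $L=\lceil(\log n)^{2/r_3}\rceil$. Since $9/r+4/r_3+1\le6/\gamma$,
\[
(Lh\delta_T)^2\lesssim(\log n)^{6/\gamma}/T\to0 .
\]
If $|z_t|>h$, then one of its factors exceeds $h^{1/4}$ in absolute value. Thus $\Prob(|z_t|>h)\le4\exp\{-c'(\log n)^{9/8}\}$ for some $c'>0$. This probability and $\alpha(L)$ both decay faster than any power of $n$. Put $\bar z_t=z_t1\{|z_t|\le h\}$. W.p.a.1, $\bar z_t=z_t$ for all monomials and all $t\le T$. Also $|\E\bar z_t-\E z_t|\le\delta_T$ by the Cauchy--Schwarz inequality.

Fix a monomial and a sign, and set $X_l=\pm\delta_T\sum_{t\in J_l}(\bar z_t-\E\bar z_t)$. Then $|X_l|\le2Lh\delta_T\le1$, and \eqref{sum} gives a constant $c$ with
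\[
\E e^{X_l}\le1+\E X_l^2\le1+c\,\delta_T^2|J_l| .
\]
Apply Theorem \ref{chernoff} with $d=\eta=1$, $v=c\log p$ and $x=(c+5)\log p$. Outside an event of probability $O(p^{-5})$,
\[
\pm\frac1T\sum_t(\bar z_t-\E\bar z_t)\le\frac{2x}{T\delta_T}=2(c+5)\delta_T .
\]
A union bound over monomials and signs finishes the proof.
\end{proof}

\begin{lem}\label{pca}
W.p.a.1, $\bS=\hB\hB'+\hR_K$ for a $p\times K$ matrix $\hB=\bB+\bD$ with
\[
\lambda_{\min}(\hB'\hB)=\hlam_K\ge c_0p/2,\qquad \|\bD\|_{2,\infty}\lesssim\omega_T,\qquad \|\hB\|_{2,\infty}\lesssim1,
\]
and $\|\hR_K-\Sig_u\|_{\max}\lesssim\omega_T$.
\end{lem}

\begin{proof}
Each $y_{it}y_{jt}$ is a combination of $(K+1)^2$ monomials with bounded coefficients. So $\|\bS-\Sig\|_{\max}\lesssim\delta_T$ w.p.a.1 by Lemma \ref{mom}. By \eqref{rows}, Proposition \ref{prop} applies with $\epsilon\asymp\omega_T$ and gives the displayed bounds. The last bound follows from $\hR_K-\Sig_u=(\bS-\Sig)-\hB\bD'-\bD\bB'$.
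\end{proof}

\begin{lem}\label{theta}
For $k=K$, w.p.a.1, $\hat\theta_{ij}\asymp1$ for all $i,j\le p$.
\end{lem}

\begin{proof}
Work on the event of Lemma \ref{pca}. There $\bP_K=\hB(\hB'\hB)^{-1}\hB'$, so $\|\bP_K\bx\|_{\max}\lesssim p^{-1}\|\hB'\bx\|$ for every vector $\bx$. Since $\by_t=\hB\bff_t+(\bu_t-\bD\bff_t)$, we have $\hu_t-\bu_t=-\bD\bff_t-\bP_K(\bu_t-\bD\bff_t)$. Using $\|\bD\|\lesssim\sqrt p\,\omega_T$, $\|\hB\|\lesssim\sqrt p$ and $p^{-1/2}\le\omega_T$, we obtain
\begin{align*}
\|\hu_t-\bu_t\|_{\max}
&\lesssim\omega_T\|\bff_t\|+p^{-1}\|\bB'\bu_t+\bD'\bu_t-\hB'\bD\bff_t\|\\
&\lesssim\omega_T\big(\|\bff_t\|+p^{-1/2}\|\bB'\bu_t\|+p^{-1/2}\|\bu_t\|\big).
\end{align*}
The expression in parentheses has a bounded fourth moment, by Assumptions \ref{a2}(iii) and \ref{a4}(iii). For a time series $z$, write $|z|_a=(T^{-1}\sum_t|z_t|^a)^{1/a}$. Markov's inequality gives $\max_i|\hat u_i-u_i|_4=O_p(\omega_T)$, and Lemma \ref{mom} gives $\max_i|u_i|_4=O_p(1)$.

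Let $\tilde\theta_{ij}$ be the sample variance of the series $u_{it}u_{jt}$, with divisor $T$. Centering a series does not increase $|\cdot|_2$, so uniformly in $i,j$,
\[
|\hat\theta_{ij}^{1/2}-\tilde\theta_{ij}^{1/2}|\le|\hat u_i\hat u_j-u_iu_j|_2
\le|\hat u_i-u_i|_4|\hat u_j|_4+|u_i|_4|\hat u_j-u_j|_4=o_p(1).
\]
By Lemma \ref{mom}, $\tilde\theta_{ij}=\var(u_{it}u_{jt})+o_p(1)$ uniformly, and $\var(u_{it}u_{jt})\asymp1$ by Assumption \ref{a2}.
\end{proof}

\subsection{The number of factors}

It is standard that overestimation of $K$ is governed by the spectral norm of $\bU=(\bu_1,\dots,\bu_T)$ (Bai and Ng, 2002; Amengual and Watson, 2007). In view of \eqref{pen}, the following bound is enough. It uses the Poisson-type upper tail familiar from matrix Chernoff bounds for independent summands (Tropp, 2012).

\begin{lem}\label{noise}
$\|\bU\|^2=o_p\{n\log(p\wedge T)\}$.
\end{lem}

\begin{proof}
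Take $L=\lceil n^{1/5}\rceil$, and let $\bU_l$ consist of the columns of $\bU$ in the block $J_l$. By \eqref{sum} applied to each $u_{it}$, and by Assumption \ref{a4}(ii),
\[
\|\E\bU_l'\bU_l\|\le\max_t\sum_s|\E\bu_s'\bu_t|\lesssim p,\qquad
\E\|\bU_l'\bU_l-\E\bU_l'\bU_l\|_F^4\le ML^4p^2 .
\]
There are at most $n$ blocks, so the probability that one of these Frobenius norms exceeds $n$ is at most $ML^4/n\to0$. Hence $\max_l\|\bU_l\|^2\le\kappa n$ w.p.a.1, for a constant $\kappa$. If $T\le L$, there is only one block and we are done. Otherwise $p\wedge T\ge n^{1/5}$, because $T\le p^2$.

Fix any $\eta>0$, and put
\[
\bX_l=\frac{\eta}{\kappa n}\,\bU_l\bU_l'\,1\{\|\bU_l\|^2\le\kappa n\}.
\]
In the positive semidefinite order, $0\preceq\bX_l\preceq\eta\bI$ and $\E\bX_l\preceq\eta|J_l|\Sig_u/(\kappa n)$. Since $e^s\le1+e^\eta s$ on $[0,\eta]$, Theorem \ref{chernoff} applies with $d=p$ and the constant $v=\eta e^\eta c_2/\kappa$. For $x=2\log n$, its right side tends to zero by Assumption \ref{a3}. Thus w.p.a.1,
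\[
\frac{\eta}{\kappa n}\|\bU\|^2=\lambda_{\max}\Big(\sum_l\bX_l\Big)\le4\log n\le20\log(p\wedge T).
\]
As $\eta$ can be arbitrarily large, the lemma follows.
\end{proof}

\begin{lem}\label{number}
$\hK=K$ w.p.a.1.
\end{lem}

\begin{proof}
By Lemma \ref{pca}, w.p.a.1 $V(K)=p^{-1}\tr\hR_K$ lies in $[c_1/2,2c_2]$, and for $k<K$,
\[
\frac{V(k)}{V(K)}\ge1+\frac{\hlam_K}{pV(K)}\ge1+\frac{c_0}{4c_2}.
\]
Since $g\to0$, no $k<K$ is selected. Next, $\bY-\bU$ has rank at most $K$, so $\hlam_{K+1}\le\|\bU\|^2/T$ by Weyl's inequality. For $K<k\le\bar K$, Lemma \ref{noise} and \eqref{pen} give
\[
0\le V(K)-V(k)\le\bar K\|\bU\|^2/(pT)=o_p(g).
\]
Hence $\log V(K)-\log V(k)=o_p(g)$, which w.p.a.1 is less than the extra penalty $(k-K)g$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

The rest of the argument is deterministic. We work on the intersection of the events in Lemmas \ref{pca}, \ref{theta} and \ref{number}, and write $\hSig_u=\hSig_{u,\hK}$, $\hSig=\hSig_{\hK}$ and $\Del=\hSig_u-\Sig_u$. This step is the usual thresholding argument (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009).

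We have $\|\hR_K-\Sig_u\|_{\max}\le A\omega_T$ for a constant $A$. Neither $A$ nor the constants in Lemma \ref{theta} depend on $C$. So for every large enough fixed $C$,
\[
2A\omega_T<\tau_{ij}\lesssim\omega_T\qquad\text{for all }i,j.
\]
Every entry satisfies $|\Delta_{ij}|\le\tau_{ij}+A\omega_T\lesssim\omega_T$. If $|\sigma_{u,ij}|\le A\omega_T$, then $i\ne j$ because $\sigma_{u,ii}>c_1$, and $|\hat r_{ij}|<\tau_{ij}$. That entry is set to zero, so $|\Delta_{ij}|=|\sigma_{u,ij}|$. In all cases,
\begin{equation}\label{entry}
|\Delta_{ij}|\lesssim\min(|\sigma_{u,ij}|,\omega_T)\le|\sigma_{u,ij}|^q\omega_T^{1-q}.
\end{equation}
Since $\Del$ is symmetric, $\|\Del\|\le\|\Del\|_1\lesssim m_p\omega_T^{1-q}$. If this rate tends to zero, the spectrum of $\hSig_u$ lies in $[c_1/2,2c_2]$, and $\|\hSig_u^{-1}-\Sig_u^{-1}\|=\|\hSig_u^{-1}\Del\Sig_u^{-1}\|\lesssim\|\Del\|$. \qed

\subsection{Proof of Theorem \ref{t2}}

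All three bounds come from
\begin{equation}\label{id}
\hSig-\Sig=\hB\bD'+\bD\bB'+\Del .
\end{equation}
We use $\|\Sig^{-1}\|\le1/c_1$ and $\|\bD\|_F\lesssim\sqrt p\,\omega_T$. Also $\omega_T\lesssim m_p\omega_T^{1-q}$, because $m_p\ge c_1^q$.

\medskip
\emph{Elementwise norm.} By Lemma \ref{pca} and \eqref{entry}, the entries of each term in \eqref{id} are $O(\omega_T)$, uniformly.

\medskip
\emph{Relative norm.} As in Fan, Fan and Lv (2008) and FLM, the weight absorbs $\bB$: from $\bB\bB'\preceq\Sig$ we get $\|\Sig^{-1/2}\bB\|\le1$. Substituting $\hB=\bB+\bD$ in \eqref{id} gives
\[
\|\hSig-\Sig\|_\Sigma\lesssim p^{-1/2}\big(\|\bD\|_F+\|\bD\|_F^2+\|\Del\|_F\big)
\lesssim\omega_T+\sqrt p\,\omega_T^2+\|\Del\| .
\]
The stated rate follows, since $\sqrt p\,\omega_T^2\le2\omega_T+2\sqrt p\,(\log p)/T$.

\medskip
\emph{Inverse.} Let $m_p\omega_T^{1-q}\to0$. Then $\hSig\succeq\hSig_u\succeq(c_1/2)\bI$ and $\|\hSig_u\|\le2c_2$. From $\Sig^{-1}\bB\bB'=\bI-\Sig^{-1}\Sig_u$ we obtain
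\[
\|\Sig^{-1}\bB\|=\|(\bI-\Sig^{-1}\Sig_u)\,\bB(\bB'\bB)^{-1}\|\lesssim\lambda_{\min}(\bB'\bB)^{-1/2}\lesssim p^{-1/2}.
\]
The same computation for $\hSig=\hB\hB'+\hSig_u$ gives $\|\hSig^{-1}\hB\|\lesssim p^{-1/2}$. Multiplying \eqref{id} by $\hSig^{-1}$ on the left and by $\Sig^{-1}$ on the right, we conclude that
\[
\|\hSig^{-1}-\Sig^{-1}\|\lesssim p^{-1/2}\|\bD\|+\|\Del\|\lesssim m_p\omega_T^{1-q}.
\]
This completes the proof. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}

\item \textsc{Ahlswede, R.} and \textsc{Winter, A.} (2002). Strong converse for identification via quantum channels. \textit{IEEE Trans. Inform. Theory} \textbf{48}, 569--579.

\item \textsc{Amengual, D.} and \textsc{Watson, M. W.} (2007). Consistent estimation of the number of dynamic factors in a large $N$ and $T$ panel. \textit{J. Bus. Econom. Statist.} \textbf{25}, 91--96.

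\item \textsc{Bai, J.} (2003). Inferential theory for factor models of large dimensions. \textit{Econometrica} \textbf{71}, 135--171.

\item \textsc{Bai, J.} and \textsc{Ng, S.} (2002). Determining the number of factors in approximate factor models. \textit{Econometrica} \textbf{70}, 191--221.

\item \textsc{Bai, J.} and \textsc{Ng, S.} (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

\item \textsc{Banna, M., Merlev\`ede, F.} and \textsc{Youssef, P.} (2016). Bernstein-type inequality for a class of dependent random matrices. \textit{Random Matrices Theory Appl.} \textbf{5}. arXiv:1504.05834.

\item \textsc{Barigozzi, M.} (2022). Principal component analysis for high-dimensional approximate factor models in time series: assumptions, asymptotic theory, and identification. arXiv:2211.01921.

\item \textsc{Bhatia, R.} (1997). \textit{Matrix Analysis}. Springer, New York.

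\item \textsc{Bickel, P.} and \textsc{Levina, E.} (2008). Covariance regularization by thresholding. \textit{Ann. Statist.} \textbf{36}, 2577--2604.

\item \textsc{Cai, T.} and \textsc{Liu, W.} (2011). Adaptive thresholding for sparse covariance matrix estimation. \textit{J. Amer. Statist. Assoc.} \textbf{106}, 672--684.

\item \textsc{Chamberlain, G.} and \textsc{Rothschild, M.} (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \textit{Econometrica} \textbf{51}, 1281--1304.

\item \textsc{Fan, J., Fan, Y.} and \textsc{Lv, J.} (2008). High dimensional covariance matrix estimation using a factor model. \textit{J. Econometrics} \textbf{147}, 186--197.

\item \textsc{Fan, J., Liao, Y.} and \textsc{Mincheva, M.} (2011). High-dimensional covariance matrix estimation in approximate factor models. \textit{Ann. Statist.} \textbf{39}, 3320--3356.

\item \textsc{Fan, J., Liao, Y.} and \textsc{Mincheva, M.} (2013). Large covariance estimation by thresholding principal orthogonal complements (with discussion). \textit{J. R. Stat. Soc. Ser. B} \textbf{75}, 603--680. arXiv:1201.0175.

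\item \textsc{Fan, J., Liu, H.} and \textsc{Wang, W.} (2018). Large covariance estimation through elliptical factor models. \textit{Ann. Statist.} \textbf{46}, 1383--1414. arXiv:1507.08377.

\item \textsc{Fan, J., Wang, K., Zhong, Y.} and \textsc{Zhu, Z.} (2021). Robust high-dimensional factor models with applications to statistical machine learning. \textit{Statist. Sci.} \textbf{36}, 303--327. arXiv:1808.03889.

\item \textsc{Fan, J., Wang, W.} and \textsc{Zhong, Y.} (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. \textit{J. Mach. Learn. Res.} \textbf{18}. Theorem numbers refer to arXiv:1603.03516.

\item \textsc{Hall, P.} and \textsc{Heyde, C. C.} (1980). \textit{Martingale Limit Theory and Its Application}. Academic Press, New York.

\item \textsc{Merlev\`ede, F., Peligrad, M.} and \textsc{Rio, E.} (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \textit{Probab. Theory Related Fields} \textbf{151}, 435--474.

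\item \textsc{Pelger, M.} and \textsc{Xiong, R.} (2022). Interpretable sparse proximate factors for large dimensions. \textit{J. Bus. Econom. Statist.} \textbf{40}. arXiv:1805.03373.

\item \textsc{Rothman, A., Levina, E.} and \textsc{Zhu, J.} (2009). Generalized thresholding of large covariance matrices. \textit{J. Amer. Statist. Assoc.} \textbf{104}, 177--186.

\item \textsc{Tropp, J. A.} (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} \textbf{12}, 389--434.

\end{list}

\end{document}
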